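\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\HOSVD}{HOSVD}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Tr}{\mathcal T_{\mathbf r}}
\newcommand{\RD}{\mathcal R_D}
\newcommand{\Xh}{\widehat X}
\newcommand{\F}[1]{\|#1\|_{\mathrm F}}
\newcommand{\fl}[1]{\|#1\|_{\flat}}
\allowdisplaybreaks

\title{Instance-optimal Bias--variance Tradeoff\\ in Polynomial-time Tensor Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

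\begin{document}
\maketitle

\begin{abstract}
We study the computational cost of denoising an \textbf{arbitrary} tensor. We observe
\[
Y=X^*+Z\in\R^{p_1\times\cdots\times p_d},\qquad d\ge3,
\]
with $N=p_1\cdots p_d$ entries and noise level $\kappa$. Call a tensor \emph{flat} if all its unfoldings have operator norm $O(\kappa N^{1/4})$. We give a polynomial-time estimator whose error is a flat orthogonal direct summand of $X^*$, up to the statistical bias--variance tradeoff of Kumar et al.\ and an explicit remainder. No spectral gap, signal strength or exact rank is assumed. Conversely, for \textbf{every} signal, if a summand is flat with a factor $\mathrm{poly}(D)$ to spare, then no polynomial of degree $D$ estimates it appreciably better than zero does. This holds even if the signal is known up to rotations of its modes. Thus, in the low-degree model, the computational cost of tensor denoising is determined instance by instance: it is the energy of the largest flat summand. As a consequence, one estimator is optimal up to $\mathrm{poly}(D)$ over every class of Tucker rank at most $\sqrt p$ that is closed under modewise contractions. For tensor networks, including those with cycles, the optimal variance is $\kappa^2\sqrt N$ times the minimum cut. For $d=3$, the cost over the contractions of any tensor is a second bias--variance tradeoff, in the slice rank.
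\end{abstract}

\section{Introduction}

Low-rank estimation is useful because it does not require the signal to be low-rank. For matrices, \citet{kumar} make this precise: at every target rank and for every signal, the truncated SVD pays only the best approximation error and a variance proportional to the number of parameters. They prove the same tradeoff for third-order tensors, but only under a large spectral gap in every mode. Some hypothesis is believed to be unavoidable for efficient estimators, since a rank-one $p\times p\times p$ signal already appears hard to recover well below strength $\kappa p^{3/4}$ \citep{mr,hss,zx}. This leaves open the tensor question that corresponds to their matrix theorem. For an arbitrary signal, which part can be estimated efficiently, and how large is the rest?

Existing answers treat one model at a time. Algorithms with signal strength conditions are known for the Tucker format \citep{zx} and for tensor trains \citep{zhou}, and the unfolding method has been analyzed exactly \citep{bhh,lcc}. Computational lower bounds concern specially chosen signals. They include reductions from hypergraphic planted clique \citep{zx,bb} and low-degree estimation bounds for a rank-one spike \citep{kmw,twz,fs}. Such results show that a class contains a hard instance. They do not say whether a given tensor is hard. Nor do they exclude a better algorithm that exploits its particular structure, such as a CP decomposition, a tensor network, or a known core.

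For Gaussian sequences, the corresponding question is answered by the ideal risk of each individual signal \citep{dlm,dj}. We develop a computational counterpart for tensors. Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item \textbf{An estimator for every tensor.} The error of Algorithm~\ref{alg} is, up to an explicit remainder, a flat direct summand of the signal (Theorem~\ref{thm:upper}).
\item \textbf{A lower bound for every tensor.} Low-degree polynomials cannot estimate a flat summand, whatever its structure (Theorem~\ref{thm:lower}). To our knowledge, this is the first computational lower bound for tensor denoising with an arbitrary prescribed core. For ranks $p^{o(1)}$ it extends to all polynomial-time estimators under the tensor PCA hypothesis (Proposition~\ref{prop:reduction}).
\item \textbf{Instance optimality.} The two bounds match at every signal, up to the remainder and a $\mathrm{poly}(D)$ factor in the noise level (Theorem~\ref{thm:instance}).
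\item \textbf{All formats at once.} We find the optimal rate over every solid class of moderate rank (Theorem~\ref{thm:class}). It is governed by slice rank when $d=3$ (Theorem~\ref{thm:slice}) and by the minimum cut for tensor networks (Corollary~\ref{cor:network}).
\item \textbf{Methodology.} The algorithm enlarges and truncates its subspaces, as CoSaMP and ADMiRA do \citep{nt,lb}, and its analysis uses Ky Fan norms, as in \citet{kumar}. The lower bound starts from the cumulant inequality of \citet{sw}. Like \citet{kmw}, it expands in tensor network invariants using Weingarten calculus \citep{cs}. The key point is that unfolding norms control every connected invariant, by an argument in the spirit of \citet{ms}.
\end{itemize}

\subsection{Notation}

\textbf{Tensors}: Write $N=\prod_kp_k$ and $p_S=\prod_{k\in S}p_k$. A \emph{cut} is a nonempty proper subset $S$ of $[d]$. The unfolding $\M_S(T)$ is the $p_S\times p_{S^c}$ matrix whose rows are indexed by the modes in $S$. We abbreviate $\{k\}$ to $k$. Set
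\[
\fl T=\max_S\|\M_S(T)\|,\qquad \|T\|_{S,s}^2=\sum_{i\le s}\sigma_i^2(\M_S(T)).
\]
A $p_S\times p_S$ matrix $L$ acts on the modes $S$ by $\M_S(LT)=L\M_S(T)$. A matrix with subscript $k$ acts on mode $k$. A \emph{contraction} of $T$ is a tensor $L_1\cdots L_dT$ with all $\|L_k\|\le1$. Contractions do not increase $\F\cdot$, $\fl\cdot$ or $\|\cdot\|_{S,s}$.

\medskip\noindent
\textbf{Projectors}: All projectors are orthogonal, and $P^\perp=I-P$. Commuting projectors satisfy
\begin{equation}\label{eq:union}
\F{T-P_1\cdots P_mT}^2\le\sum_{i}\F{P_i^\perp T}^2 .
\end{equation}
Let $\Top_{S,s}(T)$ project onto $s$ leading eigenvectors of $\M_S(T)\M_S(T)^\top$. It maximizes $\F{\Pi T}$ over rank-$s$ projectors $\Pi$ on $S$, and the maximum is $\|T\|_{S,s}$. For $\mathbf r=(r_1,\dots,r_d)$, let $\Tr$ be the set of tensors with $\rank\M_k(T)\le r_k$ for all $k$. Put $\HOSVD_{\mathbf r}(T)=\big(\prod_k\Top_{k,r_k}(T)\big)T$ \citep{dl}. By \eqref{eq:union},
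\begin{equation}\label{eq:hosvd}
\F{T-\HOSVD_{\mathbf r}(T)}^2\le d\min_{A\in\Tr}\F{T-A}^2 .
\end{equation}

\noindent
\textbf{Random variables}: A variable is $\mathrm{subGaussian}(0,\kappa^2)$ if it is centered with $\psi_2$ norm at most $\kappa$. The letter $G$ denotes a tensor of i.i.d.\ standard normal entries.

\medskip\noindent
\textbf{Constants}: The order $d\ge3$ is fixed. All constants $C,c,C_1,\dots$ are positive and depend only on $d$. Unnumbered constants may change between lines.

\section{Optimal bias--variance tradeoff for a single tensor}\label{sec:single}

We consider the model
\begin{equation}\label{eq:model}
Y=X^*+Z\in\R^{p_1\times\cdots\times p_d},
\end{equation}
where $X^*$ is arbitrary and the entries of $Z$ are i.i.d.\ $\mathrm{subGaussian}(0,\kappa^2)$. The user specifies ranks $1\le r_k\le p_{\min}/2$. Let $\xi_{\mathbf r}=\min_{A\in\Tr}\F{X^*-A}$, and define
\[
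\delta^2=\xi_{\mathbf r}^2+\kappa^2\Big(\prod_kr_k+\sum_kp_kr_k\Big),\qquad
\eta^2=\delta^2+\kappa^2r_{\max}^{3/2}\sqrt{N/p_{\min}},\qquad
\theta=\kappa N^{1/4}.
\]
For $d=3$, $\delta^2$ is the statistical tradeoff of \citet{kumar}.

Write $A\perp B$ if $\M_k(A)^\top\M_k(B)=0$ for every $k$. This means that $A$ and $B$ occupy orthogonal subspaces in every mode, so that $A+B$ is a direct sum. The \emph{hidden norm} of $X$ at threshold $t$ and resolution $\rho$ is
\[
h(X;t,\rho)=\sup\big\{\F B:\ A,B\in\Tr,\ A\perp B,\ \fl B\le t,\ \F{X-A-B}\le\rho\big\},
\]
with $\sup\emptyset=0$.

Our estimator searches the current residual in two ways. \emph{Spectral probes} look for large singular values of its unfoldings. \emph{Subspace probes} look for signal that shares a mode with what has already been found.

\begin{algorithm}[H]
\caption{HOSVD with residual probes}\label{alg}
\begin{algorithmic}
\State \textbf{INPUT:} Tensor $Y$; target rank $\mathbf r$.
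\State $A\gets\HOSVD_{\mathbf r}(Y)$.
\Loop
\State $E\gets Y-A$, and $P_k\gets\Top_{k,r_k}(A)$ for all $k$.
\State Subspace probes: $(S,\Pi)=(\{j\},P_j)$ for $j\in[d]$.
\State Spectral probes: $(S,\Pi)=(S,\Top_{S,s}(E))$ for cuts with $p_S\le\sqrt N$ and $1\le s\le r_{\min}$.
\For{each probe $(S,\Pi)$}
\State $Q_k\gets\Top_{k,2r_k}(\Pi E)$ for $k\notin S$, and $H\gets\Pi\big(\prod_{k\notin S}Q_k\big)E$.
\State $Q_k\gets\Top_{k,2r_k}(H)$ for $k\in S$.
\State $W_k\gets$ the projector onto $\mathrm{range}(P_k)+\mathrm{range}(Q_k)$, for all $k$.
\State Form the candidate $\HOSVD_{\mathbf r}(W_1\cdots W_dY)$.
\EndFor
\State Let $A'$ be a candidate closest to $Y$.
\State If $\F{Y-A'}^2<(1-1/N)\F{Y-A}^2$, set $A\gets A'$. Otherwise exit the loop.
\EndLoop
\State \textbf{OUTPUT:} $\Xh\gets A$.
\end{algorithmic}
\end{algorithm}

Every iterate lies in $\Tr$, so by \eqref{eq:hosvd} there are at most $N\log d$ updates. Each round uses $O(r_{\min})$ singular value decompositions, which we treat as exact. The algorithm therefore runs in polynomial time. It does not use $\kappa$ or $\xi_{\mathbf r}$.

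\begin{theorem}\label{thm:upper}
Under \eqref{eq:model}, with probability at least $1-e^{-p_{\min}}$ there is $B\in\Tr$ such that
\[
\Xh\perp B,\qquad \fl B\le C_1\theta,\qquad \F{X^*-\Xh-B}\le C_1\eta .
\]
In particular,
\begin{equation}\label{eq:upper}
\F{\Xh-X^*}\le h(X^*;C_1\theta,C_1\eta)+C_1\eta .
\end{equation}
\end{theorem}

\noindent\textbf{Size of the terms.}
Suppose all $p_k=p$ and $r_k=r$. The hidden energy $h^2$ can be as large as $\kappa^2rp^{d/2}$. The remainder $\eta^2-\delta^2$ is smaller than this by the factor $\sqrt{r/p}$. When $d=3$ and $r$ is bounded, $\eta$ has the same order as $\delta$.

\medskip
The hidden norm is controlled by the small singular values of any one unfolding.

\begin{corollary}[No spectral gap]\label{cor:gap}
For all $X$, $t$ and $\rho$,
\[
h(X;t,\rho)\le\rho+\min_S\Big(\sum_i\sigma_i^2(\M_S(X))\,\mathbf 1\{\sigma_i(\M_S(X))\le2t\}\Big)^{1/2}.
\]
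In particular, if $\sigma_{r_k}(\M_k(X^*))>2C_1\theta$ for a single mode $k$, then $\F{\Xh-X^*}\le C\eta$ with probability at least $1-e^{-p_{\min}}$.
\end{corollary}

Next we show that the hidden part cannot be estimated. Let $g=O_1\cdots O_d$, where the $O_k$ are independent Haar orthogonal matrices. Define
\[
\RD(X;\kappa)=\inf_{\deg f\le D}\E\F{f(gX+\kappa G)-gX}^2 ,
\]
where $f$ ranges over tensor-valued polynomials of degree at most $D$. The polynomial may depend on $X$, so only the orientation of the signal is unknown. If $f$ commutes with modewise rotations, its risk is constant on the orbit of $X$. Its risk at the single point $X$ is then at least $\RD(X;\kappa)$. From now on, $D$ is an integer with $1\le D\le\sqrt{p_{\min}/6}$.

\begin{theorem}[Lower bound for every tensor]\label{thm:lower}
Let $A\perp B$, where $\rank\M_k(A)\le p_k/2$ for all $k$ and $B$ has arbitrary rank. Suppose
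\begin{equation}\label{eq:flat}
\fl B^2+\frac{D^2}{p_{\min}}\F B^2\le c_2\,\kappa^2\sqrt N\,D^{-(d-2)/2}.
\end{equation}
Then
\[
\RD(A+B;\kappa)\ge(1-p_{\min}^{-1/2})\F B^2 .
\]
The bound remains valid if the coefficients of $f$ may also depend on $gA$.
\end{theorem}

Since $\F B^2\le p_{\min}\fl B^2$, condition \eqref{eq:flat} holds whenever
\begin{equation}\label{eq:flat2}
\fl B^2\le\tfrac12c_2\,\theta^2D^{-(d+2)/2}.
\end{equation}
Combining the two theorems gives our main result.

\begin{theorem}[Instance optimality]\label{thm:instance}
Let $\kappa_D=C_3\kappa D^{(d+2)/4}$. For every $X^*$, with probability at least $1-e^{-p_{\min}}$,
\[
\F{\Xh-X^*}\le(1+p_{\min}^{-1/2})\sup_{\F{X'-X^*}\le C_1\eta}\RD(X';\kappa_D)^{1/2}+C_1\eta .
\]
\end{theorem}

\noindent\textbf{Interpretation.}
The benchmark is a local minimax risk in which the competitor is told the signal up to rotation. Algorithm~\ref{alg} matches it knowing only $\mathbf r$. Polylogarithmic degree is the usual proxy for polynomial time \citep{sw}, and then $\kappa_D/\kappa$ is polylogarithmic. Some dependence of the threshold on $D$ is already present at rank one, where more time allows the recovery of weaker spikes \citep{wem,kx}.

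\medskip\noindent\textbf{Tightness of the remainder.}
The term $\delta^2$ is the statistical cost of not knowing the signal. The extra term in $\eta^2$ is also needed, even for signals with no appreciable hidden part.

\begin{proposition}\label{prop:remainder}
Let all $p_k=p$ and $r_k=r$, with $6D^2\le r\le p/2$. For every $t$ there is a random tensor $X\in\Tr$ such that $h(X;t,\rho)\le\rho$ for all $\rho$, and every polynomial $f$ of degree at most $D$ satisfies
\[
\E\F{f(X+\kappa G)-X}^2\ge c\,\kappa^2r^{3/2}p^{(d-1)/2}D^{-(d+2)/2}.
\]
\end{proposition}

\noindent\textbf{Beyond polynomials.}
Low-degree lower bounds are evidence for hardness, but they do not imply it in general \citep{bhjk,mao}. For slowly growing ranks we can also give a reduction. The \emph{tensor PCA hypothesis} is the following statement. For every $\epsilon>0$, every randomized polynomial-time test with polynomial-size advice has advantage $o(1)$ in distinguishing $G$ from $G+n^{d/4-\epsilon}u_1\otimes\cdots\otimes u_d$. Here the $u_k$ are independent uniform unit vectors in $\R^n$, and computation is in real arithmetic.

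\begin{proposition}\label{prop:reduction}
Assume the tensor PCA hypothesis and fix $\epsilon>0$. Let all $p_k=p\to\infty$ and $r_k=r=p^{o(1)}$. Let $A,B\in\Tr$ satisfy $A\perp B$ and $\fl B\le\kappa p^{d/4-\epsilon}$, and put $X=A+B$. Then every polynomial-time estimator $f$, even one given $A$ and $B$, has $\E\F{f(gX+\kappa G)-gX}^2\ge(1-o(1))\F B^2$.
\end{proposition}

\section{Optimal bias--variance tradeoff over tensor classes}\label{sec:class}

In this section and the next, all $p_k=p\ge6$ and $r_k=r$, so $\theta^2=\kappa^2p^{d/2}$. A class $\Theta$ is \emph{solid} if it contains all contractions of its members. Tensors of bounded CP, Tucker or tensor network rank form solid classes. So do nuclear and spectral norm balls, and all intersections and unions of solid classes. Let $\Theta^\xi$ be the set of tensors within Frobenius distance $\xi$ of $\Theta$, which is again solid. Define the \emph{flat energy}
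\[
\Phi(\Theta)=\sup\{\F B^2:\ B\in\Theta,\ \fl B\le\theta\}.
\]

\begin{theorem}[Every solid class]\label{thm:class}
Let $r\le\sqrt p$ and $0\le\xi^2\le p\theta^2$. Let $\Theta\subset\Tr$ be solid and contain a tensor of Frobenius norm at least $\theta$. For every $X^*\in\Theta^\xi$, with probability at least $1-e^{-p}$,
\[
\F{\Xh-X^*}^2\le C\,\Phi(\Theta^\xi).
\]
Conversely, $\sup_{X\in\Theta^\xi}\RD(X;\kappa)\ge c\,D^{-(d+2)/2}\,\Phi(\Theta^\xi)$.
\end{theorem}

\noindent\textbf{Adaptivity in Theorem~\ref{thm:class}.}
The estimator depends on neither $\Theta$ nor $\xi$. In this range of ranks, a low-degree method designed for a particular format can improve its worst-case risk by at most a $\mathrm{poly}(D)$ factor.

\medskip
For $d=3$ we obtain an explicit formula, and the restriction $r\le\sqrt p$ is not needed. A tensor has \emph{slice rank} at most $s$ if it is a sum of $s$ tensors, each of rank at most one in some mode \citep{st}. The distance from $X$ to this set is
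\[
\zeta_s(X)=\min\Big\{\F{\Pi_1^\perp\Pi_2^\perp\Pi_3^\perp X}:\ \textstyle\sum_k\rank\Pi_k\le s\Big\},
\]
where the $\Pi_k$ are projectors. Put $\Psi(X)=\min_{s\ge0}\{\zeta_s^2(X)+s\kappa^2p^{3/2}\}$.

\begin{theorem}[Slice rank tradeoff]\label{thm:slice}
Let $d=3$. For every $X^*$ and every $r\le p/2$, with probability at least $1-e^{-p}$,
\[
\F{\Xh-X^*}^2\le C\big\{\xi_{\mathbf r}^2+\kappa^2(r^3+pr)+\Psi(X^*)\big\}.
\]
Conversely, every $X^*$ has a contraction $X'$ with $\RD(X';\kappa)\ge c\,D^{-5/2}\,\Psi(X^*)$.
\end{theorem}

\noindent\textbf{Two bias--variance tradeoffs.}
Without a gap condition, the statistical tradeoff in the Tucker rank is joined by a computational tradeoff in the slice rank. The second is necessary over the contractions of every individual tensor. This set plays the role of the hyperrectangle in \citet{dlm}.

\section{Examples}\label{sec:examples}

\subsection{Tensor networks}

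Fix a connected graph on $[d]$, with a bond dimension $b_e$ on each edge $e$. At each vertex place a tensor with one free index of size $p$ and one index of size $b_e$ for each incident edge. Summing over the edge indices gives a tensor of order $d$. Let $\Theta$ be the class of all such tensors, and set
\[
r=\max_k\prod_{e\ni k}b_e,\qquad \mu=\min_S\prod_{e\text{ joins }S\text{ to }S^c}b_e .
\]

\begin{corollary}[Minimum cut law]\label{cor:network}
If $r\le\sqrt p$ and $\xi^2\le p\theta^2$, then the optimal rate in Theorem~\ref{thm:class} is
\[
\Phi(\Theta^\xi)\asymp\kappa^2\mu\,p^{d/2}+\xi^2 .
\]
\end{corollary}

When all bonds equal $b$, this gives $\mu=b$ for tensor trains, $\mu=b^2$ for tensor rings and rectangular grids, and $\mu=b^4$ for grids on a torus. The number of parameters is governed by the largest vertex, whereas the computational variance is governed by the weakest cut.

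\subsection{A weak component attached to a strong one}

Take $d=3$, $\kappa=1$, $r=2$, and
\[
X_\beta=p^2\,e_1\otimes e_1\otimes e_1+(p^{0.7}e_2+\beta e_1)\otimes e_2\otimes e_2,\qquad\beta\in\{0,p^{0.6}\}.
\]
For both values of $\beta$, the nonzero singular values of every unfolding are $(1+o(1))p^2$ and $(1+o(1))p^{0.7}$. Both signals violate the gap condition of \citet{kumar}. Their risks nevertheless differ by a power of $p$.

\begin{corollary}\label{cor:example}
As $p\to\infty$, $\RD(X_0;1)\ge(1-o(1))p^{1.4}$ for $D\le p^{0.1}$. For $X^*=X_\beta$ with $\beta=p^{0.6}$, we have $\F{\Xh-X^*}^2\le Cp$ with probability at least $1-e^{-p}$.
\end{corollary}

\section{Discussion}

The spectral gap condition in tensor denoising rules out one obstruction: a part of the signal that is weak in every unfolding and detached from the rest in every mode. Theorem~\ref{thm:upper} shows that everything else can be estimated in polynomial time, to accuracy $\eta$. Theorem~\ref{thm:lower} shows that no structure inside such a part helps a low-degree estimator.

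The results have three limitations. The unconditional lower bounds concern polynomials, and the extension to all efficient estimators is conditional and requires $r=p^{o(1)}$. The thresholds match only up to $\mathrm{poly}(D)$. Finally, $\eta$ includes the Tucker bias, so Theorem~\ref{thm:instance} says little about overcomplete signals that have no good Tucker approximation.

\medskip\noindent\textbf{Future work.}
\emph{(i) Subexponential time.} The exact dependence of the threshold on $D$ should vary with the core, and it would be interesting to determine it for each tensor. \emph{(ii) Other observation models.} Completion and regression lack the rotational invariance of the noise that is used in Theorem~\ref{thm:lower}. We do not know whether flat summands are the only obstruction there.

\begin{thebibliography}{99}\small
\bibitem[Ben Arous et al.(2021)]{bhh} Ben Arous, G., Huang, D.~Z., and Huang, J. (2021). Long random matrices and tensor unfolding. arXiv:2110.10210.
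\bibitem[Brennan and Bresler(2020)]{bb} Brennan, M. and Bresler, G. (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
\bibitem[Buhai et al.(2025)]{bhjk} Buhai, R.-D., Hsieh, J.-T., Jain, A., and Kothari, P.~K. (2025). The quasi-polynomial low-degree conjecture is false. \emph{FOCS}.
\bibitem[Collins(2026)]{collins} Collins, B. (2026). The failure of simultaneous quantum typicality. arXiv:2609.25726.
\bibitem[Collins and \'Sniady(2006)]{cs} Collins, B. and \'Sniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. \emph{Comm. Math. Phys.}, 264.
\bibitem[De Lathauwer et al.(2000)]{dl} De Lathauwer, L., De Moor, B., and Vandewalle, J. (2000). A multilinear singular value decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 21.
\bibitem[Derksen(2022)]{derksen} Derksen, H. (2022). The G-stable rank for tensors and the cap set problem. \emph{Algebra Number Theory}, 16.
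\bibitem[Donoho and Johnstone(1994)]{dj} Donoho, D.~L. and Johnstone, I.~M. (1994). Ideal spatial adaptation by wavelet shrinkage. \emph{Biometrika}, 81.
\bibitem[Donoho et al.(1990)]{dlm} Donoho, D.~L., Liu, R.~C., and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. \emph{Ann. Statist.}, 18.
\bibitem[Drescher and Fawzi(2013)]{df} Drescher, L. and Fawzi, O. (2013). On simultaneous min-entropy smoothing. \emph{ISIT}.
\bibitem[Fu and Sohn(2026)]{fs} Fu, D. and Sohn, Y. (2026). Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.
\bibitem[Hopkins et al.(2015)]{hss} Hopkins, S.~B., Shi, J., and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. \emph{COLT}.
\bibitem[Kothari and Xu(2026)]{kx} Kothari, P.~K. and Xu, J. (2026). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. \emph{SODA}.
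\bibitem[Kumar et al.(2025)]{kumar} Kumar, S., Luo, X., Xu, H., Madrid Padilla, C.~M., Madrid Padilla, O.~H., and Wang, D. (2025). Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382.
\bibitem[Kunisky et al.(2024)]{kmw} Kunisky, D., Moore, C., and Wein, A.~S. (2024). Tensor cumulants for statistical inference on invariant distributions. arXiv:2404.18735.
\bibitem[Lebeau et al.(2024)]{lcc} Lebeau, H., Chatelain, F., and Couillet, R. (2024). A random matrix approach to low-multilinear-rank tensor approximation. arXiv:2402.03169.
\bibitem[Lee and Bresler(2010)]{lb} Lee, K. and Bresler, Y. (2010). ADMiRA: atomic decomposition for minimum rank approximation. \emph{IEEE Trans. Inform. Theory}, 56.
\bibitem[Lempel et al.(1967)]{lec} Lempel, A., Even, S., and Cederbaum, I. (1967). An algorithm for planarity testing of graphs. In \emph{Theory of Graphs}. Gordon and Breach.
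\bibitem[Mao(2026)]{mao} Mao (2026). The polynomial-time low-degree conjecture is false. arXiv:2607.20318.
\bibitem[Mingo and Speicher(2012)]{ms} Mingo, J.~A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. \emph{J. Funct. Anal.}, 262.
\bibitem[Montanari and Richard(2014)]{mr} Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. \emph{NeurIPS}.
\bibitem[Needell and Tropp(2009)]{nt} Needell, D. and Tropp, J.~A. (2009). CoSaMP: iterative signal recovery from incomplete and inaccurate samples. \emph{Appl. Comput. Harmon. Anal.}, 26.
\bibitem[Rockafellar(1970)]{rock} Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.
\bibitem[Rudelson and Vershynin(2013)]{rv} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18.
\bibitem[Sawin and Tao(2016)]{st} Sawin, W. and Tao, T. (2016). Notes on the ``slice rank'' of tensors. Blog post, \emph{What's new}.
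\bibitem[Schramm and Wein(2022)]{sw} Schramm, T. and Wein, A.~S. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Ann. Statist.}, 50.
\bibitem[Tsirkas et al.(2026)]{twz} Tsirkas, K., Wang, L., and Zadik, I. (2026). The monotonicity of the Franz--Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070.
\bibitem[Wein et al.(2019)]{wem} Wein, A.~S., El Alaoui, A., and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. \emph{FOCS}.
\bibitem[Zhang and Xia(2018)]{zx} Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. \emph{IEEE Trans. Inform. Theory}, 64.
\bibitem[Zhou et al.(2022)]{zhou} Zhou, Y., Zhang, A.~R., Zheng, L., and Wang, Y. (2022). Optimal high-order tensor SVD via tensor-train orthogonal iteration. \emph{IEEE Trans. Inform. Theory}, 68.
\end{thebibliography}

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Materials}\end{center}

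By rescaling, we take $\kappa=1$ in all proofs. Thus $\theta^2=\sqrt N$.

\section{Proofs in Section~\ref{sec:single}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $X_0$ be a closest point to $X^*$ in $\Tr$, and put $Z'=Z+X^*-X_0$, so that $Y=X_0+Z'$. We work on the event of Lemma~\ref{lem:deviation} with $\Delta=X^*-X_0$. This event is uniform over projectors, so it applies to those chosen by the algorithm. It gives
\begin{equation}\label{eq:good}
\F{Z'}^2\le C(N+\xi_{\mathbf r}^2),\qquad
\F{W_1\cdots W_dZ'}\le C\delta\quad\text{for all projectors with }\rank W_k\le3r_k .
\end{equation}
The first bound is the case of the identity projector on a smallest mode.

All symbols from the algorithm refer to its last round, so $A=\Xh$ and $P_k\Xh=\Xh$. Put $R=X_0-\Xh$. Then $E=R+Z'$ and $\rank\M_k(R)\le2r_k$. Fix projectors $U_k$ of rank $2r_k$ with $U_kR=R$. Finally, let
\[
\bar\delta^2=\delta^2+r_{\max}^2\sqrt N/p_{\min}\le\eta^2 .
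\]

\noindent\textbf{Step 1. No probe finds much residual.}
Fix a probe, let $\W=W_1\cdots W_d$, and let $A'$ be its candidate. Both $A'$ and $\Xh$ lie in the range of $\W$, and $\W X_0\in\Tr$. By \eqref{eq:hosvd},
\[
\F{Y-A'}^2=\F{\W^\perp E}^2+\F{\W Y-A'}^2\le\F E^2-\F{\W E}^2+d\F{\W Z'}^2 .
\]
The stopping rule says that the left side is at least $(1-1/N)\F E^2$. The residual norm never increases, so \eqref{eq:hosvd} also gives $\F E^2\le d\F{Z'}^2$. With \eqref{eq:good}, we obtain
\begin{equation}\label{eq:stop}
\F{\W E}\le C\delta,\qquad \F{\W R}\le C\delta .
\end{equation}

\noindent\textbf{Step 2. The tensor $H$ estimates $\Pi R$.}
Fix a probe $(S,\Pi)$ and let $s=\rank\Pi$. Put $\gamma^2=\eta^2$ for a subspace probe and $\gamma^2=\bar\delta^2+s\sqrt N$ for a spectral probe. In both cases $s\prod_{k\notin S}r_k\le\prod_kr_k$ and $sp_S\le\gamma^2$. Hence Lemma~\ref{lem:deviation} gives
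\begin{equation}\label{eq:core}
\Big\|\Pi'\Big(\prod_{k\notin S}Q_k'\Big)Z'\Big\|_{\mathrm F}\le C\gamma
\end{equation}
for all projectors $\Pi'$ on $S$ of rank $s$ and $Q_k'$ of rank $2r_k$.

Let $L=\Pi'Q'_k$ for one mode $k\notin S$. For a spectral probe, also allow $L=\Pi'$. We claim that
\begin{equation}\label{eq:compare}
\big|\F{LE}^2-\F{LR}^2-v\tr L\big|\le C(\gamma\F{LR}+\gamma^2),
\end{equation}
where $v$ is the noise variance and the trace is taken on $\R^N$. To see this, expand $\F{LR+LZ'}^2$. The tensor $LR$ is fixed by a product of the form in \eqref{eq:core}. The cross term is therefore at most $C\gamma\F{LR}$ in absolute value. For the quadratic term, apply Lemma~\ref{lem:deviation}. If $L=\Pi'Q_k'$, its parameters are $n=2sr_kN/(p_Sp_k)$ and $w=sp_S+2r_kp_k\le C\gamma^2$. Thus
\[
\sqrt{nw}\le Cr_{\max}\sqrt{sN/p_{\min}}
\le C\min\Big\{r_{\max}^{3/2}\sqrt{N/p_{\min}},\ \sqrt N\,(s+r_{\max}^2/p_{\min})\Big\}\le C\gamma^2 .
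\]
If $L=\Pi'$, then $n=sN/p_S$ and $w=sp_S$, so $\sqrt{nw}=s\sqrt N\le\gamma^2$. This proves \eqref{eq:compare}.

Let $b=\F{\Pi R}$. For $k\notin S$, the definition of $Q_k$ gives $\F{Q_k\Pi E}\ge\F{U_k\Pi E}$. The two products have the same trace, and $U_k\Pi R=\Pi R$. So \eqref{eq:compare} yields
\[
\F{Q_k^\perp\Pi R}^2=b^2-\F{Q_k\Pi R}^2\le C(b\gamma+\gamma^2).
\]
Together with \eqref{eq:union} and \eqref{eq:core}, this gives
\begin{equation}\label{eq:H}
\F{H-\Pi R}^2\le C(b\gamma+\gamma^2).
\end{equation}

\noindent\textbf{Step 3. Subspace probes detach the residual from $\Xh$.}
For the probe $(\{j\},P_j)$, the range of $P_j\prod_{k\ne j}Q_k$ lies in that of $\W$. Hence $\F H\le\F{\W E}\le C\delta$. Now \eqref{eq:H} gives $b^2\le C(b\eta+\eta^2)$, and so
\begin{equation}\label{eq:mixed}
\F{P_jR}\le C\eta\qquad\text{for all }j .
\end{equation}

\noindent\textbf{Step 4. Spectral probes make the residual nearly flat.}
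For a spectral probe, let $a=\|R\|_{S,s}\ge b$ and $\omega^2=a\gamma+\gamma^2$. Comparing $\Pi$ with $\Top_{S,s}(R)$ through \eqref{eq:compare} gives
\begin{equation}\label{eq:ab}
a^2-b^2\le C\omega^2 .
\end{equation}
Let $U=\prod_{k\in S}U_k$. We have $UR=R$, and $\M_S(U\Pi R)$ has rank at most $s$. By the Eckart--Young theorem,
\[
\F R^2-b^2=\F{R-\Pi R}^2=\F{R-U\Pi R}^2+\F{U^\perp\Pi R}^2\ge\F R^2-a^2+\F{U^\perp\Pi R}^2 .
\]
Thus $\F{U^\perp\Pi R}\le C\omega$. For $k\in S$, the definition of $Q_k$ and \eqref{eq:H} now give $\F{Q_k^\perp H}\le\F{U_k^\perp H}\le C\omega$. For $k\notin S$ we have $Q_k^\perp H=0$. By \eqref{eq:union}, $\F{\W^\perp H}\le C\omega$. A second use of \eqref{eq:H} gives $\F{\W^\perp\Pi R}\le C\omega$.

The matrix $\M_S(\W^\perp\Pi R)=\M_S(\Pi R)-\M_S(\W\Pi R)$ has rank at most $2s$, and $\|R\|_{S,2s}\le\sqrt2\,a$. Therefore, by \eqref{eq:stop},
\[
b^2=\langle\W R,\Pi R\rangle+\langle R,\W^\perp\Pi R\rangle\le C\delta a+Ca\omega\le Ca\omega .
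\]
With \eqref{eq:ab}, this gives $a\le C\omega$, and hence $a\le C\gamma$. That is,
\begin{equation}\label{eq:kyfan}
\|R\|_{S,s}^2\le C(\bar\delta^2+s\theta^2).
\end{equation}
So far $p_S\le\sqrt N$ and $s\le r_{\min}$. Since $\|R\|_{S,s}=\|R\|_{S^c,s}$, the bound holds for every cut. If $r_j=r_{\min}$, then $\F R^2\le2\|R\|_{j,r_{\min}}^2$. So \eqref{eq:kyfan} also holds for every $s>r_{\min}$.

\medskip\noindent\textbf{Step 5. Construction of $B$.}
Let $B_0=P_1^\perp\cdots P_d^\perp R=P_1^\perp\cdots P_d^\perp X_0\in\Tr$. By \eqref{eq:union} and \eqref{eq:mixed}, $\F{R-B_0}\le C\eta$. As a contraction of $R$, the tensor $B_0$ satisfies \eqref{eq:kyfan}. Lemma~\ref{lem:flatten} provides $B$ with $\fl B\le C\theta$ and $\F{B_0-B}\le C\bar\delta$. Every single-mode projector that fixes $B_0$ also fixes $B$. Hence $B\in\Tr$ and $\Xh\perp B$. Finally,
\[
\F{X^*-\Xh-B}\le\xi_{\mathbf r}+\F{R-B_0}+\F{B_0-B}\le C\eta .\qedhere
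\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Let $(A,B)$ be admissible in the definition of $h$, and fix $S$. The matrices $\M_S(A)$ and $\M_S(B)$ have orthogonal column spaces and orthogonal row spaces. So the nonzero singular values $b_i$ of $\M_S(B)$ occur among those of $\M_S(A+B)$. By Mirsky's inequality, they can be matched injectively to singular values $x_i$ of $\M_S(X)$ with $\sum_i(b_i-x_i)^2\le\rho^2$. Since $b_i\le t$,
\[
b_i\le|b_i-x_i|+x_i\mathbf 1\{x_i\le2t\}.
\]
The triangle inequality gives the first claim. Under the hypothesis of the second, the sum for $S=\{k\}$ and $t=C_1\theta$ is at most $\sum_{i>r_k}\sigma_i^2(\M_k(X^*))\le\xi_{\mathbf r}^2$. Now apply \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $V_k$ be the column space of $\M_k(A)$ and $q_k=\dim V_k^\perp\ge p_k/2$. Then $B$ lies in $\mathcal V=\bigotimes_kV_k^\perp$. Write $g=g_0g_1$ with independent factors. Here $g_0$ is Haar, while $g_1$ fixes each $V_k$ pointwise and is Haar on each $V_k^\perp$. Condition on $g_0$, which determines $gA$. After rotating by $g_0^{-1}$, the data become $A+g_1B+G$, and the estimator is still a polynomial of degree at most $D$.

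Condition also on the component of $G$ orthogonal to $\mathcal V$, and project the estimator onto $\mathcal V$. This does not increase the loss. It leaves the problem of Lemma~\ref{lem:haar} in the space $\mathcal V$. In the notation of that lemma, $q\ge p_{\min}/2\ge3D^2$ and $M\ge2^{-d}N$. Also $\Lambda$ is at most six times the left side of \eqref{eq:flat}. So the lemma applies when $c_2$ is small. Moreover,
\[
2\cdot6^d\,\F B^2/M\le Cc_2\,p_{\min}/\sqrt N\le p_{\min}^{-1/2},
\]
since $N\ge p_{\min}^3$. This proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:instance}]
Let $(A,B)$ be admissible for $h(X^*;C_1\theta,C_1\eta)$, and put $X'=A+B$. Then $\F{X'-X^*}\le C_1\eta$. If $C_3$ is large, $B$ satisfies \eqref{eq:flat2} at noise level $\kappa_D$. Theorem~\ref{thm:lower} gives $\F B\le(1-x)^{-1/2}\RD(X';\kappa_D)^{1/2}$ with $x=p_{\min}^{-1/2}\le1/2$. For such $x$ we have $(1-x)^{-1/2}\le1+x$. Take the supremum over $(A,B)$ and use \eqref{eq:upper}.
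\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:remainder}]
Let $m=\lfloor r/2\rfloor\ge3D^2$, $V=\mathrm{span}(e_1,\dots,e_m)$, and $A=(2t+1)\sum_{i\le m}e_i^{\otimes d}$. The space $\mathcal V=V\otimes(V^\perp)^{\otimes(d-1)}$ has dimension $M=m(p-m)^{d-1}$. Let $B\in\mathcal V$ be diagonal with $m$ entries equal to $\sigma$, where $\sigma^2=c\sqrt M D^{-(d+2)/2}$. Put $X=A+g_1B$, where $g_1$ is Haar on each factor of $\mathcal V$.

Then $X\in\Tr$, and all nonzero singular values of $\M_1(X)$ exceed $2t$. Corollary~\ref{cor:gap} gives $h(X;t,\rho)\le\rho$. Restrict the estimation problem to $\mathcal V$ as in the proof of Theorem~\ref{thm:lower}. Lemma~\ref{lem:haar} applies with $q=m$ and $\Lambda=3D^2\sigma^2$. Since $m\le\sqrt M$, it gives risk at least $m\sigma^2/2$ when $c$ is small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
We may assume $\epsilon<d/4$ and $B\ne0$. Suppose the risk is at most $(1-\alpha)\F B^2$ for a fixed $\alpha>0$ and infinitely many $p$. Let $n=\lfloor(p-r)/r\rfloor=p^{1-o(1)}$ and $\lambda=n^{d/4-\epsilon/2}$. Since $\F B\le\sqrt r\fl B$, the number $a=\sqrt2\F B/\lambda$ is at most $1$ for large $p$.

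Let $B_c\in(\R^r)^{\otimes d}$ be the core of $B$ in orthonormal bases. For $V\in(\R^n)^{\otimes d}$, let $JV$ be the modewise Kronecker product of $B_c/\F B$ with $V$. Embed each of its modes $\R^{rn}$ in the orthogonal complement of the corresponding mode space of $A$. Then $J$ is a linear isometry with $J^\top A=0$. For $u=u_1\otimes\cdots\otimes u_d$, each map $x\mapsto x\otimes u_k$ is an isometry. So $A+\F B\,Ju$ lies in the rotation orbit of $X$.

Given a tensor PCA instance $T$, draw independent $G'$, $G''$ and $g$, and form
\[
T_\pm=\frac{T\pm G'}{\sqrt2},\qquad Y'=A+aJT_++(I-a^2JJ^\top)^{1/2}G'',\qquad V=\frac{J^\top g^{-1}f(gY')}{\F B}.
\]
Declare a spike if $V\ne0$ and $\langle V,T_-\rangle>\sqrt\lambda\,\F V$. The noise in $T_-$ is independent of $V$. Under the null hypothesis, the test therefore errs with probability $o(1)$.

If $T=\lambda u+G$, then $Y'$ equals $A+\F B\,Ju$ plus standard Gaussian noise. Hence $\E\F{V-u}^2\le1-\alpha$. By Markov's inequality, $\F{V-u}^2\le1-\alpha/2$ with probability at least $\alpha/2$. On that event $V\neq0$ and $\langle V,u\rangle\ge\sqrt{\alpha/2}\,\F V$. The test thus has advantage at least $\alpha/2-o(1)$ for infinitely many $n$, contrary to the hypothesis.
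\end{proof}

\section{Proofs in Sections~\ref{sec:class} and \ref{sec:examples}}

We first record two consequences of the proof of Theorem~\ref{thm:upper}. Put $T_k=P_k^\perp X^*=P_k^\perp(X^*-\Xh)$, which is a contraction of $X^*$. By \eqref{eq:stop}, $\F{P_1\cdots P_d(X^*-\Xh)}\le C\delta$. Also $r^2p^{d/2-1}\le r^d+p^{d/2}$, so $\bar\delta^2\le2\delta^2+\theta^2$. Thus \eqref{eq:union} and \eqref{eq:kyfan} give, for all cuts $S$ and all $s\ge1$,
\begin{equation}\label{eq:Tk}
\F{\Xh-X^*}^2\le C\delta^2+\sum_k\F{T_k}^2,\qquad \|T_k\|_{S,s}^2\le C(\delta^2+s\theta^2).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Write $\Phi=\Phi(\Theta^\xi)$. Rescaling a member of $\Theta$ to Frobenius norm $\theta$ shows that $\Phi\ge\theta^2$. Since $0\in\Theta$, the diagonal tensor with $p$ entries $\xi/\sqrt p$ shows that $\Phi\ge\xi^2$. Since $r\le\sqrt p$, we have $\delta^2\le\xi^2+C\theta^2\le C\Phi$.

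By \eqref{eq:Tk}, $\|T_k\|_{S,s}^2\le C(\xi^2+s\theta^2)$ for all $s\ge1$. Lemma~\ref{lem:flatten} gives $B$ with $\fl B\le C_4\theta$ and $\F{T_k-B}\le C_4\xi$. As $T_k\in\Theta^\xi$ and $\Theta$ is solid, $B/(1+C_4)$ lies in $\Theta^\xi$. Its $\flat$-norm is at most $\theta$. Hence
\[
\F{T_k}\le C_4\xi+(1+C_4)\sqrt\Phi\le C\sqrt\Phi ,
\]
and \eqref{eq:Tk} gives the upper bound.

For the lower bound, take $B\in\Theta^\xi$ with $\fl B\le\theta$ and $\F B^2\ge\Phi/2$. For small $c$, the tensor $cD^{-(d+2)/4}B$ lies in $\Theta^\xi$ and satisfies \eqref{eq:flat2}. Apply Theorem~\ref{thm:lower} with $A=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:slice}]
\textbf{Step 1. Upper bound.}
Contractions increase neither slice rank nor distances, so $\zeta_s(T_k)\le\zeta_s(X^*)$. Let $\Pi_1,\Pi_2,\Pi_3$ attain $\zeta_s(T_k)$. By \eqref{eq:union} and \eqref{eq:Tk},
\[
\F{T_k}^2\le\zeta_s^2(X^*)+\sum_j\F{\Pi_jT_k}^2\le\zeta_s^2(X^*)+C(\delta^2+s\theta^2).
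\]
Minimize over $s\ge0$ and use \eqref{eq:Tk} again.

\medskip\noindent\textbf{Step 2. A flat contraction of large energy.}
We use a scaling argument, related to the comparison of slice rank with $G$-stable rank in \citet{derksen}. Minimize
\[
\langle X^*,\Omega_1\Omega_2\Omega_3X^*\rangle-\theta^2\sum_k\log\det\Omega_k\qquad\text{over }0\prec\Omega_k\preceq I .
\]
A minimizer exists, because the objective diverges when some $\Omega_k$ becomes singular. At a minimizer, put $T=\Omega_1^{1/2}\Omega_2^{1/2}\Omega_3^{1/2}X^*$, a contraction of $X^*$.

Fix $k$, and let $\Sigma_k$ be the mode-$k$ Gram matrix of $(\prod_{j\ne k}\Omega_j^{1/2})X^*$. Then $\Omega_k$ minimizes the strictly convex function $\tr(\Omega\Sigma_k)-\theta^2\log\det\Omega$ over $0\prec\Omega\preceq I$. Its minimizer is $\min\{1,\theta^2/\Sigma_k\}$, defined spectrally. Indeed, the gradient there is $-(\theta^2I-\Sigma_k)_+$, so the derivative toward any feasible $\Omega$ is $\tr\{(\theta^2I-\Sigma_k)_+(I-\Omega)\}\ge0$. Consequently
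\[
\M_k(T)\M_k(T)^\top=\min\{\Sigma_k,\theta^2\}.
\]
When $d=3$, every cut is a single mode or its complement. Hence $\fl T\le\theta$.

Let $\Pi_k$ project onto the eigenvectors of $\Sigma_k$ with eigenvalue above $\theta^2$. The last display gives $\theta^2\rank\Pi_k\le\F T^2$. Also $\Pi_k^\perp\Omega_k^{1/2}=\Pi_k^\perp$, so
\[
\F{\Pi_1^\perp\Pi_2^\perp\Pi_3^\perp X^*}=\F{\Pi_1^\perp\Pi_2^\perp\Pi_3^\perp T}\le\F T .
\]
Thus $\Psi(X^*)\le4\F T^2$. Apply Theorem~\ref{thm:lower} with $A=0$ and $B=X'=cD^{-5/4}T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:network}]
The class $\Theta$ is solid and lies in $\Tr$. Across a minimum cut, its members have rank at most $\mu$. By the Eckart--Young theorem, $\Phi(\Theta^\xi)\le\mu\theta^2+\xi^2$.

For the reverse bound, let each vertex tensor be an isometry from its bond indices into $\R^p$. The resulting tensor $T$ is an isometric copy of a tensor product of identity matrices, one for each edge. Across any cut, its nonzero singular values are equal, and their number is the product of the bonds crossing that cut. Hence $\F T^2=\mu\fl T^2$, and rescaling gives $\Phi(\Theta^\xi)\ge\mu\theta^2$. The bound $\Phi(\Theta^\xi)\ge\xi^2$ was shown in the proof of Theorem~\ref{thm:class}.
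\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:example}]
For $\beta=0$, apply Theorem~\ref{thm:lower} with $B=p^{0.7}e_2^{\otimes3}$.

For $\beta=p^{0.6}$ we have $\eta^2\asymp p$. Take $B$ from Theorem~\ref{thm:upper}, and let $P_k$ now project onto the column space of $\M_k(\Xh)$. The tensors $P_k^\perp X^*$ and $P_2^\perp P_3^\perp X^*$ are within $C\eta$ of $B$, and $\F{P_1P_2^\perp X^*}\le C\eta$. Since $\F B\le Cp^{3/4}$, it follows that $\|P_k^\perp e_1\|\le Cp^{-5/4}$.

Contracting $P_1P_2^\perp X^*$ with $e_1$ in mode 1 and $e_2$ in mode 3 gives $(1+o(1))\beta\|P_2^\perp e_2\|\le C\eta$. So $P_2^\perp$ has norm $o(1)$ on $\mathrm{span}(e_1,e_2)$. Therefore
\[
\F B-C\eta\le\F{P_2^\perp P_3^\perp X^*}\le o(1)\F{P_3^\perp X^*}\le o(1)(\F B+C\eta).
\]
Hence $\F B\le C\eta$, and so $\F{\Xh-X^*}\le C\eta$.
\end{proof}

\section{Cumulants of a randomly rotated tensor}

For a perfect matching $\pi$ of $[2n]$, let $\mathbf e_\pi\in(\R^q)^{\otimes2n}$ be the indicator that matched indices are equal. Let $\boldsymbol\pi=(\pi_1,\dots,\pi_d)$ be a tuple of such matchings. We view it as a graph on $[2n]$ whose edges of color $k$ form $\pi_k$. For $B\in\R^{q_1\times\cdots\times q_d}$, put
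\[
\mathbf e_{\boldsymbol\pi}=\bigotimes_k\mathbf e_{\pi_k},\qquad\Gamma_{\boldsymbol\pi}(B)=\langle B^{\otimes2n},\mathbf e_{\boldsymbol\pi}\rangle .
\]
Thus $\Gamma_{\boldsymbol\pi}(B)$ places $B$ at every vertex and contracts mode $k$ along the edges of color $k$.

\begin{lemma}\label{lem:graph}
If $\boldsymbol\pi$ has $m$ connected components, then $|\Gamma_{\boldsymbol\pi}(B)|\le\F B^{2m}\fl B^{2n-2m}$.
\end{lemma}

\begin{proof}
Both sides are multiplicative over components, so let $m=1$. For $n=1$ there is equality.

For $n\ge2$, we first show that the graph has no cut vertex. Delete a vertex $x$, and let $K$ be a component of what remains. An edge of some color joins $K$ to $x$. That color matches the other vertices of $K$ among themselves, so $|K|$ is odd. Then every color must have an edge from $K$ to $x$. Since $x$ has one edge of each color, $K$ is the only component.

The vertices of a 2-connected graph can be ordered so that each one, except the first and the last, has both an earlier and a later neighbor \citep{lec}. Contract the vertices in this order. The first produces a tensor of norm $\F B$. At each middle vertex, the colors leading to earlier vertices form a cut $S$. That step applies $\M_S(B)^\top\otimes I$ to the current tensor, which multiplies its norm by at most $\fl B$. The last step is an inner product with $B$.
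\end{proof}

\begin{lemma}\label{lem:haar}
Let $B\in\R^{q_1\times\cdots\times q_d}$, $M=\prod_kq_k$ and $q=\min_kq_k\ge3D^2$. Put $\Lambda=\max\{\fl B^2,\,3D^2\F B^2/q\}$, and suppose $\Lambda^2\le M/(3D^{d-2})$. Then
\[
\RD(B;1)\ge\F B^2\big(1-2\cdot6^d\,\F B^2/M\big).
\]
\end{lemma}

\begin{proof}
\textbf{Step 1. Reduction to cumulants.}
We use Fact~1.1, Theorem~2.2 and Section~2.5 of \citet{sw}. They state that if $X$ is a random vector independent of $G$ and $x$ is a function of $X$, then every polynomial $f$ of degree at most $D$ satisfies
\[
\E\{f(X+G)-x\}^2\ge\E x^2-\sum_{|\alpha|\le D}\frac{\mathrm{cum}_\alpha^2}{\alpha!}.
\]
Here $\mathrm{cum}_\alpha$ is the joint cumulant of $x$ and $\alpha_i$ copies of each $X_i$. Take $X=gB$, and let $K_j$ be its cumulant tensor of order $j$. Since $X$ and $-X$ have the same law, the odd cumulants vanish. Summing over the coordinates $x$ of $X$ gives
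\begin{equation}\label{eq:sw}
\RD(B;1)\ge\F B^2-\sum_{1\le n\le(D+1)/2}\frac{\F{K_{2n}}^2}{(2n-1)!}.
\end{equation}

\noindent\textbf{Step 2. Moments as sums over chains.}
For matchings of $[2n]$, let $\ell(\pi,\pi')$ be $n$ minus the number of cycles of $\pi\cup\pi'$. In mode $k$ we have $\langle\mathbf e_\pi,\mathbf e_{\pi'}\rangle=q_k^{n-\ell(\pi,\pi')}$. Put $y=1/(3D^2)\ge1/q$. Since $n\le D$, the classical count of matchings by cycles gives
\begin{equation}\label{eq:row}
\sum_{\pi'}y^{\ell(\pi,\pi')}=\prod_{i=1}^{n-1}(1+2iy)\le e^{1/3}<\tfrac32 .
\end{equation}
A \emph{chain} is a sequence $\pi^0,\dots,\pi^j$ of matchings, with $j\ge0$ and consecutive terms distinct. Its \emph{length} is $\sum_i\ell(\pi^{i-1},\pi^i)$. By \eqref{eq:row}, the sum of $y^{\mathrm{length}}$ over all chains with a given last term is at most $\sum_j2^{-j}=2$.

The operator $\E O_k^{\otimes2n}$ is the projector onto the span of the $\mathbf e_\pi$ \citep[see][]{cs}. By \eqref{eq:row}, their Gram matrix can be inverted by an absolutely convergent Neumann series. This gives
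\begin{equation}\label{eq:chains}
\E O_k^{\otimes2n}=q_k^{-n}\sum_{\text{chains}}(-1)^jq_k^{-\mathrm{length}}\,\mathbf e_{\pi^j}\mathbf e_{\pi^0}^\top .
\end{equation}
Let $\mathcal P$ be a partition of $[2n]$. Restrict \eqref{eq:chains} to chains whose matchings pair points only within blocks of $\mathcal P$. By the same argument, the restricted sum is the projector onto the span of the corresponding $\mathbf e_\pi$. That projector is $\bigotimes_{I\in\mathcal P}\E O_k^{\otimes I}$. If some block is odd, both are zero.

\medskip\noindent\textbf{Step 3. Cumulants as connected sums.}
A \emph{system} consists of one chain for each mode. Let $\boldsymbol\pi^0$ and $\boldsymbol\pi$ be the tuples of first and last terms, and let $\lambda_k$ be the length of the $k$th chain. Call the system \emph{connected} if the union of all its matchings is connected. Insert Step~2 into the moment--cumulant formula
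\[
K_{2n}=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\bigotimes_{I\in\mathcal P}\E X^{\otimes I}.
\]
By M\"obius inversion, a system has total coefficient $1$ if it is connected and $0$ otherwise. Hence
\begin{equation}\label{eq:connected}
K_{2n}=M^{-n}\sum_{\text{connected systems}}\pm\Big(\prod_kq_k^{-\lambda_k}\Big)\Gamma_{\boldsymbol\pi^0}(B)\,\mathbf e_{\boldsymbol\pi}.
\end{equation}

Suppose a graph contains the matching $\pi$. Adding $\pi'$ lowers its number of components by at most $\ell(\pi,\pi')$, because a cycle of $\pi\cup\pi'$ with $2i$ vertices meets at most $i$ components. So in a connected system whose first tuple $\boldsymbol\pi^0$ has $m$ components, the total length $\lambda=\sum_k\lambda_k$ is at least $m-1$. Since $qy\ge1$, Lemma~\ref{lem:graph} gives
\[
q^{-\lambda}|\Gamma_{\boldsymbol\pi^0}(B)|\le y^\lambda(qy)^{-(m-1)}\F B^{2m}\fl B^{2(n-m)}\le y^\lambda\F B^2\Lambda^{n-1}.
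\]
Summing over chains with given last terms, we find that each $\mathbf e_{\boldsymbol\pi}$ has a coefficient in \eqref{eq:connected} of absolute value at most $2^dM^{-n}\F B^2\Lambda^{n-1}$.

\medskip\noindent\textbf{Step 4. Summation.}
There are $((2n-1)!!)^d$ tuples $\boldsymbol\pi$. By \eqref{eq:row}, each row of the Gram matrix of the $\mathbf e_{\boldsymbol\pi}$ sums to at most $(3/2)^dM^n$. Therefore
\[
\F{K_{2n}}^2\le6^d\,((2n-1)!!)^d\,M^{-n}\F B^4\Lambda^{2n-2}.
\]
For $2n-1\le D$ we have $(2n-1)!!\le D^{n-1}$. Also $((2n-1)!!)^2/(2n-1)!\le(3/2)^{n-1}$. So the sum in \eqref{eq:sw} is at most
\[
\frac{6^d\F B^4}{M}\sum_{n\ge1}\Big(\frac{3D^{d-2}\Lambda^2}{2M}\Big)^{n-1}\le\frac{2\cdot6^d\F B^4}{M}.\qedhere
\]
\end{proof}

\section{Auxiliary results}

\subsection{Deviation bounds}

\begin{lemma}\label{lem:deviation}
Let $Z$ have i.i.d.\ $\mathrm{subGaussian}(0,1)$ entries of variance $v$, and let $\Delta$ be non-random. With probability at least $1-e^{-p_{\min}}$, the following holds. For all disjoint nonempty $S_1,\dots,S_m\subset[d]$ and all projectors $\Pi^{(i)}$ on $S_i$ of ranks $s_i\ge1$,
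\[
\Big|\F{\Pi^{(1)}\cdots\Pi^{(m)}(Z+\Delta)}^2-vn\Big|\le C\big(\sqrt{nw}+w+\F\Delta^2\big),
\]
where $n=N\prod_i(s_i/p_{S_i})$ and $w=\sum_is_ip_{S_i}$.
\end{lemma}

\begin{proof}
Fix the sets and the ranks. Let $\mathcal K_i$ be the set of matrices on $S_i$ with rank at most $s_i$ and operator norm at most $1$. For $L^{(i)}\in\mathcal K_i$, the operator $L=\prod_iL^{(i)}$ on $\R^N$ satisfies $\|L\|\le1$ and $\F L^2\le n$. Consider the multilinear function
\[
\varphi(L^{(1)},\dots,L^{(m)})=\langle Z,LZ\rangle-v\tr L+2\langle\Delta,LZ\rangle .
\]
At a fixed point, the Hanson--Wright inequality \citep{rv} and Hoeffding's inequality give $|\varphi|\le C(\sqrt{nu}+u+\F\Delta\sqrt u)$ with probability at least $1-4e^{-u}$.

Each element of $\mathcal K_i$ is $UV^\top$ for $p_{S_i}\times s_i$ matrices $U,V$ of norm at most $1$. By the volume bound, $\mathcal K_i$ has a $1/(4d)$-net in operator norm of size at most $\exp(Cs_ip_{S_i})$. A matrix of rank at most $2s_i$ and norm at most $1/(4d)$ is $1/(4d)$ times a sum of two elements of $\mathcal K_i$. Replacing the arguments of $\varphi$ by net points one at a time therefore gives
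\[
\sup|\varphi|\le\max_{\text{net}}|\varphi|+\tfrac12\sup|\varphi| .
\]
Take $u=C'w$ with $C'$ large. Apply a union bound over the nets, the ranks, and the boundedly many families of sets. The total failure probability is at most $e^{-p_{\min}}$. Finally, when $L$ is a projector, $\F{L(Z+\Delta)}^2-vn=\varphi+\F{L\Delta}^2$.
\end{proof}

\subsection{Tensor perturbation bounds}

The next lemma removes large singular values from all unfoldings at once. For $d=3$ one can clip the modes in turn. For $d\ge4$, clipping one cut may enlarge another. This is the difficulty in the simultaneous smoothing problem of \citet{df}, whose general conjecture is false \citep{collins}. We need only equal thresholds and can lose constants, and we prove this case directly.

\begin{lemma}\label{lem:flatten}
Let $t>0$, and suppose $\|T\|_{S,s}^2\le st^2+\epsilon^2$ for all cuts $S$ and all $s\ge1$. Then there is $B$ with $\fl B\le Ct$ and $\F{T-B}\le2^{d/2}\epsilon$. Every single-mode projector that fixes $T$ also fixes $B$.
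\end{lemma}

\begin{proof}
Choose one cut from each pair $\{S,S^c\}$, so that there are fewer than $2^{d-1}$ cuts. Put
\[
t_S=t\,2^{d|S|(d-|S|)/2},\qquad\mathcal B_S=\{X:\|\M_S(X)\|\le t_S\}.
\]
Both are unchanged when $S$ is replaced by $S^c$. The distance from $T$ to $\mathcal B_S$ is at most $\epsilon$, because the singular values of $\M_S(T)$ satisfy $\sum_i(\sigma_i-t)_+^2\le\sum_i(\sigma_i^2-t^2)_+\le\epsilon^2$.

Let $B$ be the Euclidean projection of $T$ onto $\bigcap_S\mathcal B_S$. If $P_kT=T$, then $P_kB$ lies in the intersection and is at least as close to $T$. So $P_kB=B$. It remains to bound $W=T-B$.

\medskip\noindent\textbf{Step 1. Normal vectors.}
The sets $\mathcal B_S$ have a common interior point. Hence $W=\sum_SW_S$, where $W_S$ lies in the normal cone of $\mathcal B_S$ at $B$ \citep[Corollary~23.8.1]{rock}. Explicitly, $\M_S(W_S)=U\Sigma V^\top$ with $\Sigma\succeq0$, where $U$ and $V$ hold the singular vectors of $\M_S(B)$ with singular value $t_S$. Thus $W_S=\alpha B$, where $\alpha=U\Sigma U^\top/t_S$ acts on $S$ and satisfies
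\[
\alpha\succeq0,\qquad\F\alpha=\F{W_S}/t_S .
\]
There is a representation of the same kind on $S^c$.

\medskip\noindent\textbf{Step 2. The normal vectors cannot cancel.}
Take two cuts $S$ and $S'$, and write $W_S=\alpha B$ and $W_{S'}=\beta B$. Let
\[
I=S\setminus S',\qquad J=S\cap S',\qquad K=S'\setminus S,\qquad L=(S\cup S')^c .
\]
If one of these sets is empty, we may pass to complements so that $\alpha$ and $\beta$ act on disjoint modes. Then $\alpha\beta\succeq0$, so $\langle W_S,W_{S'}\rangle\ge0$.

Otherwise, group the indices of $B$ according to $I,J,K,L$. Then
\[
\langle\alpha B,\beta B\rangle=\sum_{i',j,j',j'',k',l}\Big(\sum_i\alpha_{ij,i'j'}B_{ij''k'l}\Big)\Big(\sum_k\beta_{jk,j''k'}B_{i'j'kl}\Big).
\]
As arrays in the six outer indices, the two brackets have Frobenius norms at most $\F\alpha\|\M_I(B)\|$ and $\F\beta\|\M_K(B)\|$. By the Cauchy--Schwarz inequality,
\[
|\langle W_S,W_{S'}\rangle|\le\frac{t_It_K}{t_St_{S'}}\F{W_S}\F{W_{S'}}=2^{-d|J||L|}\F{W_S}\F{W_{S'}}\le2^{-d}\F{W_S}\F{W_{S'}} .
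\]
Write $z=\sum_S\F{W_S}$. Combining the two cases,
\[
\F W^2\ge\sum_S\F{W_S}^2-2^{-d}z^2\ge(2^{1-d}-2^{-d})z^2=2^{-d}z^2 .
\]

\noindent\textbf{Step 3. Conclusion.}
Choose $T_S\in\mathcal B_S$ with $\F{T-T_S}\le\epsilon$. Since $W_S$ is a normal vector, $\langle T_S-B,W_S\rangle\le0$. Therefore
\[
\F W^2=\sum_S\langle T-B,W_S\rangle\le\sum_S\langle T-T_S,W_S\rangle\le\epsilon z\le2^{d/2}\epsilon\F W .\qedhere
\]
\end{proof}

\end{document}
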